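# Near-Optimal Channel Allocation at the Speed of Fading: Constant Contention Time for Independent Links, and the Cost of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ links share $K\ge N$ channels whose qualities, normalized to $[0,1]$, are redrawn in every frame. A central scheduler could reassign the channels in each frame. The time bounds of distributed auctions grow with the network, so learning protocols settle for the best fixed assignment. We show that this compromise is unnecessary when each link knows its own current qualities and different links fade independently. For arbitrary and unknown distributions, a carrier sensing auction of $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ mini-slots comes within $\varepsilon$ per link of the expected centralized optimum, whatever $N$ and $K$ are. Links sense one channel at a time. They need one reserve price per channel, learned once in time nearly linear in $K$. We then consider links that are correlated through a hidden interference state. For known statistics and fixed $\varepsilon$, $O((1+h)\log K)$ mini-slots suffice, where $h$ bounds the Wyner common information of the links. For $N=K$ and $\varepsilon\le 1/8$, $\Omega(\min\{h,K\}/\log K)$ are necessary in the worst case. Even independent links can require $\Omega(1/\varepsilon)$ mini-slots.

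## I. Introduction

In a network without a base station, channel allocation is an assignment problem whose input is scattered among the links. Naparstek and Leshem [1] showed that the auction algorithm [2] can be run by carrier sensing alone. Zafaruddin, Bistritz, Leshem and Niyato [3] combined this auction with online learning and a quantized back-off. In their model, the quality of service (QoS) is independent across links and is redrawn in every time slot. Their protocol learns the mean QoS and converges to the assignment that is best for the means.

A fixed assignment, however, gains nothing from fading. Suppose that each link finds each channel usable with a fixed probability $p$, independently. The best fixed assignment serves $pN$ links on average. A scheduler that follows the fading serves almost all $N$ links of a large network. No improvement in the regret with respect to a fixed assignment addresses this gap.

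To follow the fading, the links must solve a new assignment problem within every coherence time. The auction phase of [3] lasts more than $K^2N$ slots, whereas the coherence time does not grow with the network. We therefore ask whether a near-optimal allocation can be found in a time that does not depend on $N$ or $K$.

Call a protocol $\varepsilon$-optimal if its expected sum QoS in a frame is within $\varepsilon N$ of that of a scheduler that sees the entire current QoS matrix. We work in a synchronized, fully connected network with error-free sensing. In the first three results, each link knows its own current QoS values.

1. **Independent links (Theorem 4).** There is an $\varepsilon$-optimal protocol with a contention window of $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ mini-slots. The distributions may be unknown, different for each link, and arbitrarily correlated across the channels of a link. For fixed $\varepsilon$, a one-time training phase uses $K\,\mathrm{polylog}\,K$ mini-slots and only $\mathrm{polylog}\,K$ fading realizations.
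2. **Correlated links (Theorem 10).** Suppose that the statistics are known, and that the links are independent given a hidden state with at most $h$ nats of information about the matrix. For fixed $\varepsilon$, a window of $O((1+h)\log K)$ suffices. We do not claim that this protocol is computationally efficient.
3. **Lower bounds (Theorem 12).** For $N=K$, some distributions require $\Omega(\min\{h,K\}/\log K)$ mini-slots already for $\varepsilon=1/8$. Some large networks of independent links require $\Omega(1/\varepsilon)$.
4. **One measurement at a time (Theorem 11).** If all entries of the matrix are independent, a link need not know its current QoS in advance. With $O(m\varepsilon^{-5}\log(1/\varepsilon))$ collision-free single-channel measurements per link, the network comes within $\varepsilon N$ of every centralized policy that inspects $m$ entries per link on average.

Thus, for a fixed small $\varepsilon$ and $N=K$, the worst-case window is $\min\{1+h,K\}$ up to polylogarithmic factors in $K$.

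The protocol raises a reserve price on channels that are almost never idle, and lets each link skip a small fraction of the frames. A link that tries enough channels should then soon meet an idle one. The difficulty is that the states of different channels are dependent. We show that one link changes the time-averaged number of busy channels in any set by at most two, even in an auction that is stopped early. This gives a concentration bound that does not involve the size of the network. The near-optimality of the outcome is certified by a quantity that depends only on the first few bids of each link. For correlated links, it is therefore enough to decorrelate these bids.

### A. Related Works

Multi-player bandit algorithms for channel allocation, such as [3]–[6], compete with the best fixed assignment. The protocol of [5] refines the collision resolution of [3], and its exact auction lasts on the order of $N^3\log N$ slots. A faster method for statistically identical channels restricts each link to its $O(\log N)$ best ones [7]. That rule can fail when many links prefer the same channels. Carrier sensing under fading has been studied for links that compete for a common medium [8], [9], where no assignment problem arises. Adapting access parameters to the observed load is the idea behind adaptive CSMA [10].

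For arbitrary inputs, Blikstad et al. [11] compute an exact matching with $O(N\log^2N)$ bits of two-party communication. Approximate auctions need few rounds [12], [13], but the bidders must know the current prices. Theorem 12 shows that no method for arbitrary inputs can take far fewer than $K$ mini-slots with single-channel sensing.

The closest work is that of Ahmadian, Cohen and Roghani [14], [15]. In [15], independent requests each keep a menu of $k$ compatible resources, and the retained graph loses only an $O(1/\sqrt k)$ fraction of the expected maximum matching size. The observation that independence makes short menus sufficient is theirs. Their problem is unweighted, and a coordinator computes the matching after the menus are chosen. We bound the total time of an interactive protocol with no coordinator, allow weights, learn the statistics through the medium, and determine the cost of correlation. Our proofs do not use their theorem. Theorem 11 is also related to stochastic matching with few queries [16], [17].

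Several of our tools are borrowed. The auction is a form of deferred acceptance with discrete prices [18], [19], stopped early as in [20], and our reserves act as cutoffs [21]. Lemma 7 is a variant of the bicriterion concentration inequality of Alon et al. [22]. Conditioning until little correlation remains is the method of [23], [24]. The capping of values in Theorem 11 follows [25].

### B. Outline

Section II gives the model, and Section III gives the protocol and the main theorem. Sections IV and V analyze the training phase and the auction phase. Section VI treats shared interference, limited measurements and lower bounds. Section VII concludes, and the appendices contain the longer proofs.

## II. System Model

There are $N$ links and $K\ge\max\{N,2\}$ channels. Time is divided into frames. In each frame, link $n$ has QoS $q_{n,i}\in[0,1]$ on channel $i$. The matrix $q$ is constant during a frame and is i.i.d. across frames. We call $q_n=(q_{n,1},\ldots,q_{n,K})$ the *row* of link $n$. Except in Theorem 11, a link knows its own row at the start of the frame. This is the assumption of [1]. It is stronger than that of [3], where a link observes only the channel it uses.

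A frame opens with a contention window of $\tau$ synchronized mini-slots. In a mini-slot, a link may send a tone on one channel or sense one channel. A sensing link learns whether at least one tone is present there, and nothing else. After the window, each link transmits data on at most one channel. It earns $q_{n,i}$ if it is alone on channel $i$, and zero otherwise. Let $U$ be the sum of these rewards.

**Definition 1.** Let
$$W(q)=\max_{a\text{ one-to-one}}\ \sum_{n=1}^N q_{n,a(n)},\qquad W^*=\mathbb E\,W(q).$$
A protocol is *$\varepsilon$-optimal* if $\mathbb E\,U\ge W^*-\varepsilon N$.

The benchmark of [3] is $W(\mathbb E q)$, which is at most $W^*$ by convexity.

Interferers from other networks may affect many links at once. We measure the resulting dependence as Wyner did [26].

**Definition 2.** The rows have *common information at most $h$* if they are conditionally independent given a finite-valued random variable $\theta$ with $I(\theta;q)\le h$ nats.

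No link observes $\theta$. For example, if the links are coupled only through $g$ interferers that switch on and off, we may take $h=g\ln2$.

## III. Protocol Description

Fix an accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\beta\in(0,1/2]$. The auction uses
$$M=\lceil35/\varepsilon\rceil,\quad \delta=1/M,\quad d=\lceil12M^2\ln M\rceil,\quad R=M^2d,\quad b=\lceil\log_2(2RM)\rceil .$$
The reserve prices and the training use
$$L=\lceil M\ln(KM)\rceil+1,\qquad G=\lceil6M^3L\ln(K+1)\rceil,$$
$$J=\lceil M^2\ln(4KG/\beta)\rceil,\qquad b'=\lceil\log_2(4RKGJ/\beta)\rceil .$$

All links keep the same *reserve table* $r\in\{0,\ldots,ML\}^K$. Write $r_i=k_iL+j_i$ with $0\le j_i<L$. For a price $k\in\{0,\ldots,M-1\}$, let
$$\alpha(r_i,k)=\begin{cases}0,&k<k_i,\\(1-\delta)^{j_i},&k=k_i,\\1,&k>k_i.\end{cases}$$
Thus $k_i$ is the reserve price of channel $i$, and a bid at exactly that price is permitted with probability $(1-\delta)^{j_i}$. The function $\alpha$ is nonincreasing in $r_i$.

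**Definition 3.** Let $\ell_{n,i}=\lfloor Mq_{n,i}\rfloor$. The *offers* of link $n$ are the pairs $(i,k)$ with $0\le k<\ell_{n,i}$. The *profit* of such an offer is $\ell_{n,i}-k$. The link sorts its offers by decreasing profit and breaks ties by a uniformly random order of the channels. It also draws independent uniform *marks* $\xi_{n,i,k}\in(0,1)$. An offer is *eligible* if $\xi_{n,i,k}<\alpha(r_i,k)$. Its *bid* is then $k+u$, where $u=1-\xi_{n,i,k}/\alpha(r_i,k)$ is its *dither*.

All these choices are private and are made afresh in every auction. Given which offers are eligible, the dithers are independent and uniform on $(0,1)$.

Bids are compared by the standard binary countdown. Each contender reads a binary word from its most significant bit, sending a tone for a one and sensing for a zero. It drops out when it hears a tone. The survivors are exactly the holders of the largest word, and a link that follows the whole countdown learns that word.

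---

**Algorithm 1: Reserve Price Channel Allocation**

**Auction with $c$ dither bits.** Point to the first eligible offer. For rounds $t=1,\ldots,2R$:

1. If no offer remains, the link is *finished* and does nothing.
2. Otherwise, contend on the channel of the current offer with the word $\lfloor2^c(k+u)\rfloor$, written in $\lceil\log_2M\rceil+c$ bits.
3. After surviving, keep the offer. After losing, move to the next eligible offer.

**A. Training Phase (once).** Set $r=0$. In each of $G$ stages:

1. Repeat $J$ times:
   - Take the row of a new frame and run the auction with $b'$ dither bits.
   - For each channel $i$ in turn, hold a countdown on channel 1, which all links follow. A link that first bid on $i$ in round $t$ enters the word $2R+1-t$. This reveals the first round, if any, in which $i$ received a bid.
   - Record the fraction $Z_i$ of the rounds $R+1,\ldots,2R$ in which $i$ received no bid.
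2. Increase $r_i$ by one for every channel whose average $Z_i$ in this stage is below $2\delta$.

**B. Auction Phase (every later frame).** With probability $\delta$, stay *silent* for the frame. Otherwise, run the auction with $b$ dither bits.

**C. Transmission Phase.** A link that survives round $2R$ transmits on the channel of its offer.

---

Survivors repeat their bids, so a channel that receives a bid also receives one in every later round. The first such round therefore determines $Z_i$. A channel with $r_i=ML$ receives no bids and is not raised again.

**Theorem 4 (Main Theorem).** *Assume that the rows are independent, with arbitrary distributions on $[0,1]^K$, and that each link knows its own current row. Let $\lambda=\ln(2K/(\varepsilon\beta))$. The training phase of Algorithm 1 uses $O(\varepsilon^{-6}\lambda^3)$ realizations of $q$ and $O((K+\varepsilon^{-4})\varepsilon^{-6}\lambda^5)$ mini-slots. With probability at least $1-\beta$, it produces a table for which every later frame satisfies*
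$$\mathbb E\,U\ge W^*-\varepsilon N,$$
*with a contention window of*
$$\tau=2R(\lceil\log_2M\rceil+b)=O\!\left(\varepsilon^{-4}\log^2(1/\varepsilon)\right).$$
*The links need no identifiers and no knowledge of $N$ or of the distributions.*

*Proof.* Lemma 8 shows that training makes a certain defect of the auction small. Lemma 9 bounds the loss in terms of this defect. Appendix A combines them. ∎

### A. Implementation Issues

A link stores $K$ counters and can prepare its offers in $O(KM)$ operations. After training, it uses only the knowledge of whether it won or lost each round. The number of bits in a bid does not depend on $N$ or $K$. Ties between quantized bids are left unresolved, and Lemma 9 accounts for their cost.

A training auction can be spread over the windows of several frames, since a link can store the row it started with. Suppose that training takes $T_0$ frames and that $\beta=\varepsilon$. The expected reward over $T\ge T_0$ frames is then at least $(T-T_0)(W^*-2\varepsilon N)$. Whenever $W^*-W(\mathbb Eq)>2\varepsilon N$, this exceeds the reward of the best fixed assignment by an amount linear in $T$.

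The reward $U$ does not charge for the airtime of the window. If a mini-slot occupies a fraction $\kappa$ of a frame, the further loss is at most $\kappa\tau$ per link. Our constants are large and have not been optimized. The theorem establishes the scaling, and its parameters are not proposed as practical settings.

## IV. Training Phase – Learning the Reserve Prices

We first analyze the *exact auction*, in which bids are compared without quantization. Bids are almost surely distinct. A channel is *busy* in a round if it receives a bid. Let $\mathcal B(t)$ be the set of busy channels in round $t$, and let $F(t)$ count the links that are finished or silent. The number of losers in round $t$ is
$$A(t)=N-F(t)-|\mathcal B(t)|,\tag{1}$$
which is nonincreasing in $t$. For a set $S$ of channels, define
$$Z_S=\frac1R\sum_{t=R+1}^{2R}|S\setminus\mathcal B(t)| .$$
Let $\pi_i(r)=\mathbb E Z_{\{i\}}$ when no link is silent. With $P=\{i:r_i>0\}$, define the *defect*
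$$D=\frac1R\sum_{t=R+1}^{2R}A(t)+Z_P .$$
It counts links that are still searching and channels that are idle despite having a reserve.

**Lemma 5 (Comparison).** *Fix the rows, marks and channel orders.*

*(a) Raise some entries of the table, let some silent links participate, or both. In every round, each link that participates in both auctions points to the same offer as before or to a later position. A busy channel whose entry was not raised remains busy.*

*(b) Fix the table. Letting one silent link participate decreases $Z_S$ by an amount in $[0,2]$ and changes $D$ by an amount in $[-3,1]$. Hence changing the data of one link changes $Z_S$ by at most 2 and $D$ by at most 4.*

*Proof.* Part (a) is an induction on the rounds. Part (b) compares the total numbers of losses. See Appendix B. ∎

The next lemma shows that one training step cannot overshoot, however many links want the channel.

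**Lemma 6.** *Increasing $r_i$ by one increases $\pi_i$ by at most $\delta$.*

*Proof.* Until channel $i$ receives a bid, the auction runs as if that channel were closed. See Appendix C. ∎

Random silence supplies the concentration we need. The following is a version of the inequality of [22] for general independent variables, with a direct proof.

**Lemma 7.** *Let $X_1,\ldots,X_m$ be independent. Obtain $X'$ by replacing each coordinate, independently with probability $\delta$, by a symbol $\varnothing$. Suppose that $f$ is bounded, and that replacing any one coordinate by $\varnothing$ always increases $f$ by an amount in $[0,1]$. Then*
$$\mathbb E\,e^{-\delta f(X')}\le e^{-\delta\,\mathbb Ef(X)} .$$

*Proof.* Let $f_j(x_1,\ldots,x_j)=\mathbb Ef(x_1,\ldots,x_j,X_{j+1},\ldots,X_m)$. Fix $x_{<j}$ and put $y(x)=f_j(x_{<j},\varnothing)-f_j(x_{<j},x)\in[0,1]$. By convexity and $(1-\delta)(e^\delta-1)\le\delta$,
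$$\mathbb E e^{\delta y(X_j')}\le1+(1-\delta)(e^\delta-1)\mathbb Ey(X_j)\le e^{\delta\mathbb Ey(X_j)} .$$
Equivalently, $\mathbb Ee^{-\delta f_j(x_{<j},X_j')}\le e^{-\delta f_{j-1}(x_{<j})}$. Apply this for $j=m,\ldots,1$. ∎

**Lemma 8 (Training).** *Assume that the rows are independent. With probability at least $1-\beta$, the final table satisfies $\mathbb ED\le17\delta N$ in a new frame in which each link is silent independently with probability $\delta$.*

*Proof.* A logarithmic potential shows that, at some stage, few links concentrate their offers on overloaded channels. Lemma 7 then shows that few links search for long, and Lemma 5 transfers this to the final table. See Appendix D. ∎

## V. Auction Phase – Reaching a Near-Optimal Allocation

The following lemma returns to the quantized auction that the links actually run. It makes no independence assumption on the rows, which is essential in Section VI.

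**Lemma 9 (Certificate).** *Consider any distribution of $q$, any table, and any random set of silent links chosen without looking at the dithers. Let $N_0$ be the size of this set. With $b$ dither bits,*
$$\mathbb EU\ge\mathbb EW(q)-\mathbb EN_0-\mathbb ED-7\delta N,$$
*where $D$ is the defect of the exact auction on the same data.*

*Proof.* Ties only delay the exact auction, and the total delay is bounded in terms of their number. The final profits and prices give a feasible solution of the dual assignment problem. See Appendix E. ∎

## VI. Shared Interference, Limited Measurements and Lower Bounds

A table that works for one interference state may fail for another, and there may be exponentially many states in $h$. Nevertheless, a window linear in $h$ suffices.

**Theorem 10.** *Assume that the rows have common information at most $h$. Assume also that each link knows its own index, its own current row and the joint distribution of $(\theta,q)$. Then there is an $\varepsilon$-optimal protocol with*
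$$\tau=O\!\left((1+h)\,\varepsilon^{-7}\log(1/\varepsilon)\log(K/\varepsilon)\right).$$

*Proof.* The links choose a table as if the rows were independent. Either this table works, or the first offers of some link carry noticeable information about $\theta$. In the second case that link announces its offers, and the links start again. See Appendix F. ∎

We next remove the assumption that a link knows its row. Instead, in one mini-slot a link may measure its current QoS on one channel. We assume that measurements by different links do not disturb each other.

For $m\ge1$, consider centralized policies that know the distributions, adaptively inspect at most $mN$ entries in expectation, and then choose an assignment among the inspected entries. Let $W_m$ be the supremum of their expected rewards. Already $W_1\ge W(\mathbb Eq)$.

**Theorem 11.** *Assume that all entries $q_{n,i}$ are independent, with unknown distributions, and that links measure as just described. There is a training phase of $K\cdot\mathrm{poly}(m,1/\varepsilon,\lambda)$ mini-slots after which, with probability at least $1-\beta$, every frame satisfies $\mathbb EU\ge W_m-\varepsilon N$. The window, including measurements, has $O(m\varepsilon^{-5}\log(1/\varepsilon))$ mini-slots.*

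*Proof.* Each entry is capped at a high quantile, and a link measures only the channels that could supply its first offers. See Appendix G. ∎

**Theorem 12.** *Let $N=K$. The following hold with QoS values in $\{0,1\}$, even if the links know their rows and the distribution, and have identifiers and shared randomness.*

*(a) For every $K$ and $h$, there is a distribution with common information at most $h$ for which every $\frac18$-optimal protocol has $\tau+1\ge c\min\{h,K\}/\ln K$. Here $c>0$ is an absolute constant.*

*(b) For every $\varepsilon\le1/20$ and all sufficiently large $K$, there is a distribution with independent rows for which every $\varepsilon$-optimal protocol has $\tau+1\ge1/(100\varepsilon)$.*

*Proof.* Both parts bound the information that crosses between one link and the rest of the network. See Appendix H. ∎

A deterministic matrix has independent rows. This has two consequences.

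First, the links can handle any distribution by running the whole training phase inside one window, using the current row as every sample. Taking accuracy $\varepsilon/2$ and $\beta=\varepsilon/2$, this needs $O(K\log^5K)$ mini-slots for fixed $\varepsilon$. Fix $\varepsilon\le1/8$ and $N=K$, and let $\tau^*$ be the smallest window that suffices for every known distribution with common information at most $h$. Then
$$c\,\frac{\min\{h,K\}}{\ln K}-1\ \le\ \tau^*\ \le\ C_\varepsilon\min\{(1+h)\ln K,\ K\ln^5K\}.$$

Second, take one draw of the matrix in Theorem 12(a), with $h=K$, and freeze it for all frames. It follows that a protocol that becomes $\frac18$-optimal for all unknown independent distributions needs $\Omega(K/\log K)$ mini-slots in its training and window together. For fixed $\varepsilon$, the training time in Theorem 4 is therefore optimal up to polylogarithmic factors.

## VII. Conclusions

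Links that fade independently and know their own channels can follow the centralized optimum from frame to frame, within $\varepsilon$ per link, using a contention window that depends only on $\varepsilon$. One learned counter per channel is all they need to know about the rest of the network. With shared interference and known statistics, the worst-case window for fixed $\varepsilon$ grows linearly with the common information, up to logarithmic factors, until it reaches the number of channels.

Two questions remain open. The optimal exponent of $1/\varepsilon$ for independent links lies between 1 and 4. We also do not know whether the window of Theorem 10 can be attained by an efficient protocol that learns the statistics.

## Appendix A: Proof of Theorem 4

Suppose that the conclusion of Lemma 8 holds. Since $\mathbb EN_0=\delta N$, Lemma 9 gives
$$\mathbb EU\ge W^*-25\delta N\ge W^*-\varepsilon N .$$
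The window has $2R=O(M^4\log M)$ rounds of $O(\log M)$ mini-slots each.

We have $G=O(M^4\lambda^2)$ and $J=O(M^2\lambda)$, so training uses $GJ=O(M^6\lambda^3)$ realizations. Each takes
$$2R(\lceil\log_2M\rceil+b')+K\lceil\log_2(2R+1)\rceil=O(M^4\lambda^2+K\lambda)$$
mini-slots. ∎

## Appendix B: Proof of Lemma 5

A pointer is a position in the sorted sequence of all offers of a link, eligible or not. A last position is added for finished and silent links. We use three facts.

- Every eligible offer at or before the pointer of a participating link has been submitted.
- The highest bid on a channel never decreases.
- Offers on one channel are ranked by higher price and then by smaller mark, regardless of the table. An offer that outranks an eligible offer is itself eligible.

**(a)** Use primes for the modified auction. An offer that is eligible under $r'$ is eligible under $r$, so the claim on pointers holds in round 1. Assume that it holds in round $t$, and consider a link that participates in both auctions.

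If its primed pointer is strictly ahead, that pointer is at or beyond the next $r$-eligible offer. The claim then holds in round $t+1$.

Otherwise both pointers coincide. The only case to check is that they are at an offer $o$ that loses to some offer $\hat o$ in the original auction. Since $o$ is $r'$-eligible, so is $\hat o$. By the induction hypothesis, $\hat o$ has been submitted in the primed auction by round $t$. Hence $o$ loses there too, and the primed pointer advances at least as far.

A channel is busy exactly when some eligible offer on it lies at or before the pointer of a participating link. This proves the claim on channels.

**(b)** The number of losses of a participating link in rounds $1,\ldots,2R$ equals the number of eligible offers before its pointer after round $2R$. By (a),
$$\sum_{t\le2R}A'(t)\ge\sum_{t\le2R}A(t).$$
Also by (a), both $f(t)=F'(t)-F(t)+1$ and $g(t)=|\mathcal B'(t)|-|\mathcal B(t)|$ are nonnegative, and $\mathcal B(t)\subseteq\mathcal B'(t)$. Equation (1) gives $A'(t)-A(t)=1-f(t)-g(t)$. Therefore
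$$\sum_{t\le2R}\big(f(t)+g(t)\big)\le2R .$$
So the average of $f+g$ over rounds $R+1,\ldots,2R$ lies in $[0,2]$. It follows that $Z_S-Z_S'\in[0,2]$ and that the average of $A'-A$ lies in $[-1,1]$. Hence $D'-D\in[-3,1]$. To change the data of a link, first silence it and then let it participate with the new data. ∎

## Appendix C: Proof of Lemma 6

Run the auction with channel $i$ *closed*, that is, with all offers on $i$ ineligible. Let $O_t$ be the set of offers on $i$ that precede their owners' pointers in round $t$. These sets increase with $t$. They depend neither on $r_i$ nor on the marks on channel $i$.

We claim that, in the original auction, $i$ is busy in round $t$ if and only if $O_t$ contains an eligible offer. If it contains none, the two auctions agree through round $t$ by induction, so $i$ is idle. Otherwise, let $s\le t$ be the first round for which $O_s$ contains one. The auctions agree before round $s$. In round $s$, the owner of that offer stops at an eligible offer on $i$, and $i$ is busy from then on.

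Condition on $O_t$. It remains to show that the probability that $O_t$ contains an eligible offer before the increase, but none after it, is at most $\delta$.

If $j_i<L-1$, condition also on which offers are eligible before the increase. Any one of them remains eligible with probability at least $1-\delta$.

If $j_i=L-1$, only offers of price $k_i$ are affected. There are at most $N$ of them, and each is eligible with probability $(1-\delta)^{L-1}\le\delta/K$.

Averaging over $t=R+1,\ldots,2R$ completes the proof. ∎

## Appendix D: Proof of Lemma 8

**Step 1: Accurate estimates.** By (4) in Appendix E, a training auction differs from the exact auction with probability at most $2RN2^{-b'}\le\beta/(2GJ)$. Given the past, Hoeffding's inequality shows that an average of $J$ exact values of $Z_{\{i\}}$ differs from $\pi_i$ by more than $\delta$ with probability at most $2e^{-2J\delta^2}\le\beta/(2KG)$. With probability at least $1-\beta$, none of these events occurs.

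Fix such a training history. From now on, probabilities refer to a new, independent frame. If $C$ is the set of channels raised at a stage with table $r$, then
$$\pi_i(r)\le3\delta\quad(i\in C),\qquad\pi_i(r)\ge\delta\quad(i\notin C).\tag{2}$$

**Step 2: Channels with a reserve are rarely idle.** By Lemma 6, raising one channel $i\in C$ leaves $\pi_i\le4\delta$. By Lemma 5(a), raising other channels cannot increase $\pi_i$. Hence the final table $r^*$ satisfies $\pi_i(r^*)\le4\delta$ on $P=\{i:r_i^*>0\}$.

At most $N$ channels are busy in a round, so $(1-4\delta)|P|\le N$ and $|P|\le5N/4$. By Lemma 5(b), each silent link adds at most 2 to $Z_P$. Use stars for the auction with table $r^*$ and random silence. Then
$$\mathbb EZ_P^*\le4\delta|P|+2\delta N\le7\delta N.\tag{3}$$

**Step 3: A good stage exists.** Fix a stage, a link $n$ and a profit $\sigma\in\{1,\ldots,M\}$. Let $E$ be the set of channels on which $n$ has an eligible offer of profit $\sigma$. If $|E|\ge d$, let $S_{n,\sigma}$ consist of the first $d$ of them in the link's order. Call $(n,\sigma)$ *crowded* if $|E|\ge d$ and $|S_{n,\sigma}\cap C|\ge d/2$.

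Condition on the row. In this step, sums over $i$ are restricted to channels with $\ell_{n,i}\ge\sigma$. These channels belong to $E$ independently, with probabilities $\alpha_i=\alpha(r_i,\ell_{n,i}-\sigma)$. Put $x=\sum_i\alpha_i$ and $y=\sum_{i\in C}\alpha_i$. For each $i$,
$$\mathbb E\frac1{1+|E\setminus\{i\}|}=\int_0^1\mathbb Ez^{|E\setminus\{i\}|}\,dz\le\int_0^1e^{-(1-z)(x-\alpha_i)}dz\le\frac3{1+x}.$$
The last step uses the bound $1$ when $x\le2$, and the bound $1/(x-1)$ when $x>2$. Given $E$, the set $S_{n,\sigma}$ is a uniform $d$-subset of $E$. Markov's inequality gives
$$\Pr(\text{crowded}\mid q_n)\le2\,\mathbb E\frac{|E\cap C|}{\max\{|E|,1\}}\le\frac{6y}{1+x}.$$

Keeping the row fixed, follow the potential
$$w=\sum_i\ \sum_{v=r_i}^{ML-1}\alpha(v,\ell_{n,i}-\sigma)$$
through the stages. Since $\alpha$ is nonincreasing, $0\le w\le MLx\le MLK$. A stage decreases $w$ by exactly $y$. It therefore decreases $\ln(ML+w)$ by at least
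$$\frac{y}{ML+w}\ge\frac{y}{ML(1+x)} .$$
The total decrease is at most $\ln(K+1)$. Hence the sum of $y/(1+x)$ over all stages is at most $ML\ln(K+1)$.

Now average over the row and sum over $n$ and $\sigma$. The expected numbers of crowded pairs, added over all stages, total at most $6NM^2L\ln(K+1)\le G\delta N$. So at some stage the expected number of crowded pairs is at most $\delta N$. Fix that stage, with its table $r$ and its set $C$.

**Step 4: Few links search for long.** Run the exact auction with table $r$ and random silence. Say that link $n$ *stalls at $\sigma$* if it loses at least $d$ offers of profit $\sigma$ in rounds $1,\ldots,R$. In that case all channels of $S=S_{n,\sigma}$ are busy by round $R$, so $Z_S=0$.

Condition on the row, marks and order of link $n$, and on its participation. Suppose that $S$ is defined and that $(n,\sigma)$ is not crowded. By (2), $\sum_{i\in S}\pi_i(r)\ge\delta d/2$. By independence of the links and Lemma 5(b), the conditional mean of $Z_S$ when no other link is silent is at least $\delta d/2-2$.

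Apply Lemma 7 to $f=Z_S/2$, as a function of the other links, with $\varnothing$ meaning silence. The conditional probability that $Z_S=0$ is at most
$$\exp(-\delta^2d/4+\delta)\le e^\delta M^{-3}\le\delta^2 .$$
The expected number of stalling links is therefore at most $\delta N+NM\delta^2=2\delta N$.

In the first $R$ rounds, a link that does not stall loses at most $Md$ times, and any link loses at most $R$ times. Since $A$ is nonincreasing,
$$\mathbb EA(R)\le\frac1R\sum_{t\le R}\mathbb EA(t)\le\frac{NMd}R+2\delta N=3\delta N .$$

**Step 5: The final table.** Couple the auctions with tables $r\le r^*$. By Lemma 5(a), $F^*(t)\ge F(t)$ and $\mathcal B(t)\setminus P\subseteq\mathcal B^*(t)$. By (1),
$$A^*(t)\le A(t)+|P\setminus\mathcal B^*(t)| .$$
Thus $D^*\le A(R)+2Z_P^*$. With (3), we obtain $\mathbb ED^*\le3\delta N+14\delta N=17\delta N$. ∎

## Appendix E: Proof of Lemma 9

**Ties.** Consider the auction with $c$ dither bits. Order the first submissions of offers by round, and by link within a round. Let $X$ count those whose word equals the largest word submitted earlier on the same channel.

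A dither has no effect before its offer is first submitted. Each first submission therefore contributes to $X$ with conditional probability at most $2^{-c}$, and
$$\mathbb EX\le2RN2^{-c}.\tag{4}$$

If several links survive on one channel, all but the earliest of their offers are counted by $X$. So in each round the number of survivors exceeds the number of busy channels by at most $X$. In particular, the quantized and exact auctions coincide when $X=0$. From now on $c=b$, so that $\mathbb EX\le\delta N$.

**Delay.** Use tildes for the quantized auction. Its pointers never pass those of the exact auction. Indeed, an offer that loses to a larger word is outranked by the corresponding bid, so the induction of Appendix B applies. Hence $\tilde F(t)\le F(t)$ and $\tilde{\mathcal B}(t)\subseteq\mathcal B(t)$. Put
$$e(t)=F(t)-\tilde F(t)+|\mathcal B(t)|-|\tilde{\mathcal B}(t)|\ge0 .$$
The quantized auction has at least $A(t)+e(t)-X$ losers in round $t$. Its total number of losses is at most that of the exact auction. Therefore $\sum_{t\le2R}e(t)\le2RX$.

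The quantity
$$\Gamma(t)=N-\tilde F(t)-|\tilde{\mathcal B}(t)|+|P\setminus\tilde{\mathcal B}(t)|$$
is nonincreasing and is at most $A(t)+|P\setminus\mathcal B(t)|+2e(t)$. Averaging over $R<t\le2R$ gives
$$\Gamma(2R)\le D+4X.\tag{5}$$

**Duality.** Consider round $2R$ of the quantized auction. For a participating link, let $\sigma_n$ be the profit of its current offer, or zero if it is finished. Let $p_i$ be the highest integer price bid on channel $i$ if it is busy, and let $p_i=k_i$ if it is idle. We claim that every participating link satisfies
$$\ell_{n,i}\le\sigma_n+1+p_i\quad\text{for all }i.\tag{6}$$
This is clear if $\ell_{n,i}\le p_i+1$. Otherwise $(i,p_i+1)$ is an offer of link $n$, and it is eligible because $p_i+1>k_i$. It has not been submitted, by the definition of $p_i$. So it lies after the pointer, and its profit is at most $\sigma_n$. This proves (6).

Sum (6) over an optimal assignment. Allowing for rounding and for the silent links,
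$$W(q)\le N_0+2\delta N+\delta\Big(\sum_n\sigma_n+\sum_ip_i\Big).$$
Pair each busy channel $i$ with one of its survivors $n$. Then $\delta(\sigma_n+p_i)=\delta\ell_{n,i}\le q_{n,i}$. At most $X$ channels have more than one survivor, so the pairs contribute at most $U+X$.

All other nonzero terms belong to unpaired, unfinished links or to idle channels in $P$. There are $\Gamma(2R)$ of these, and each contributes at most 1. By (5),
$$W(q)\le U+N_0+2\delta N+D+5X .$$
Taking expectations proves the lemma. ∎

## Appendix F: Proof of Theorem 10

Define the *list* of a link as the sequence of its first $2R$ eligible offers, or of all of them if there are fewer. A silent link has the empty list. Lists do not include the dithers, which are independent of them. For a given table, $D$ is a function of the lists and the dithers. A list can be announced on channel 1 in $2R\lceil\log_2(KM+1)\rceil$ mini-slots.

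By Lemma 8, every distribution with independent rows has a table with $\mathbb ED\le17\delta N$. Call the lexicographically first such table its *good table*.

**The protocol.** Let $\Pi$ be the sequence of announcements made so far in the frame. Every link performs the following steps.

1. Compute the conditional distribution of each row given $\Pi$. Let $r$ be the good table of the product of these distributions.
2. Let $Y_n$ denote the list that link $n$ would form from its actual row and the table $r$, using fresh coins, including the coin for silence. Compute the mutual information between $\theta$ and $Y_n$, conditional on the observed value of $\Pi$.
3. If this is at most $2\delta^2$ for every $n$, *stop* and run phases B and C of Algorithm 1 with table $r$. Otherwise, the first link for which it is larger draws its $Y_n$ and announces it, and all links return to step 1.

These computations use only $\Pi$ and the known distribution, so all links agree. At most $B=\lceil h/(2\delta^3)\rceil$ announcements are allowed. If one more is required, the frame is abandoned. The window has the length stated in the theorem.

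**Abandoning is rare.** The announcements are generated from $q$ and independent coins. By data processing and the chain rule,
$$h\ge I(\theta;\Pi)\ge2\delta^2\,\mathbb E[\text{number of announcements}] .$$
If $h>0$, the probability that all $B$ announcements are made is at most $\delta$. If $h=0$, the protocol stops at once. Abandoned frames thus cost at most $\delta N$ in expectation.

**Stopping is safe.** Condition on a value of $\Pi$ at which the protocol stops. The probability of this value given $q$ is a product of factors, each involving a single row. Hence the rows, and so the lists, remain independent given $\theta$.

By the inequalities of Pinsker and Jensen, the total variation distance between the distribution of $Y_n$ given $\theta$ and its marginal distribution is at most $\delta$ on average over $\theta$. Given $\theta$, couple each $Y_n$ maximally to a list $Y_n'$ with that marginal distribution, independently across links.

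The lists $Y_n'$ are then distributed as under the product distribution of step 1. Their expected defect is at most $17\delta N$. The expected number of links with $Y_n\ne Y_n'$ is at most $\delta N$. Using the same dithers for lists that agree, Lemma 5(b) gives $\mathbb ED\le21\delta N$ for the actual lists.

Lemma 9 applies to the actual, dependent rows. It bounds the conditional loss by $(1+21+7)\delta N$. The total loss is at most $30\delta N\le\varepsilon N$. ∎

## Appendix G: Proof of Theorem 11

**Caps.** Let $\gamma=\delta/m$ and $s=\lceil3\gamma^{-1}\ln(4K^2/\beta)\rceil$. Link $n$ measures each channel in $s$ different frames. It sets $\bar\ell_{n,i}$ to the $\lceil2\gamma s\rceil$-th largest observed value of $\ell_{n,i}$. We claim that, with probability at least $1-\beta/2$, all caps satisfy
$$\Pr(\ell_{n,i}\ge\bar\ell_{n,i})\ge\gamma,\qquad\Pr(\ell_{n,i}>\bar\ell_{n,i})\le4\gamma.\tag{7}$$
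Let $u$ be the smallest integer with $\Pr(\ell_{n,i}\ge u)<\gamma$, and let $v$ be the largest with $\Pr(\ell_{n,i}\ge v)>4\gamma$. A violation of (7) requires that at least $2\gamma s$ samples reach $u$, or that fewer than $2\gamma s$ reach $v$. By the Chernoff bound, each event has probability at most $e^{-\gamma s/3}$. A union bound proves the claim.

Fix such caps and put $q'_{n,i}=\delta\min\{\ell_{n,i},\bar\ell_{n,i}\}$. Then
$$q'_{n,i}\le q_{n,i}\le q'_{n,i}+\delta+\mathbf 1\{\ell_{n,i}>\bar\ell_{n,i}\}.$$
The entries are independent, so the event that a centralized policy inspects an entry is independent of that entry. The policy therefore inspects at most $4\gamma mN=4\delta N$ entries above their caps in expectation. Hence
$$W_m\le\mathbb EW(q')+5\delta N .$$

**Training.** Train Algorithm 1 on $q'$ with failure probability $\beta/2$. By independence of the entries, a training row can be assembled from $K$ measurements made in any frames, provided that no entry of a frame is used twice. This gives the stated training time.

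**Forming a list.** In a later frame, a link first draws its marks and its channel order. The *head* of channel $i$ is the first eligible offer that $i$ would supply if its value equaled its cap. Channels without a head supply no eligible offers.

The link measures the other channels in the order of their heads. It stops when $2R$ of them have reached their caps, or when none remains. No eligible offer on an unmeasured channel can precede these $2R$ heads. So the link now knows its list for the row $q'_n$.

If it has not stopped after $\lceil4R/\gamma\rceil$ measurements, it stays silent. By (7) and the Chernoff bound, this has probability at most $e^{-R/2}\le\delta$. This event does not depend on the dithers.

Thus $\mathbb EN_0\le2\delta N$, and Lemma 5(b) gives $\mathbb ED\le21\delta N$. Since $q\ge q'$, Lemma 9 yields
$$\mathbb EU\ge\mathbb EW(q')-30\delta N\ge W_m-35\delta N\ge W_m-\varepsilon N .$$
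The measurements take $O(mM^5\log M)$ mini-slots, which dominates the auction. ∎

## Appendix H: Proof of Theorem 12

Let Alice simulate one link, and let Bob simulate all the others. In each mini-slot, Alice sends her action, which takes at most $2K+1$ values. Bob replies with the one bit that she senses, if any. In a final message, Alice announces her data channel.

### Part (a)

We use the following theorem [27], [28]. Alice and Bob hold $x,y\in\{0,1\}^g$, with the promise that $x_j=y_j=1$ for at most one $j$. Deciding whether there is such a $j$, with shared randomness and error at most $1/3$, requires $\Omega(g)$ bits.

For small enough $c$, the claim is trivial if $h<4$ or $K<10$. Otherwise put $g=\lfloor\min\{h/4,K/10\}\rfloor$.

**The distribution.** Form $\lfloor K/(10g)\rfloor\ge K/(20g)$ disjoint groups, each with $10g$ links and $g$ blocks of ten channels. Remaining links have zero rows. The state $\theta$ selects a uniform pair of *popular* channels in each of the $g$ blocks, independently across blocks. All groups use the same selection, so $H(\theta)=g\ln45\le h$.

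Given $\theta$, each link independently chooses a uniform block of its group and a uniform non-popular channel in it. This is its *special* channel. In each other block of the group, it chooses one of the two popular channels uniformly. Its QoS is one on the $g$ chosen channels and zero elsewhere.

The expected number of distinct special channels in a group is at least $8g(1-e^{-10/8})>5.7g$. This bounds the optimum of the group from below. A protocol earns at most $2g$ on the popular channels of a group.

Suppose that every link transmits on its special channel with probability at most $0.1$. The expected reward is then at most $3g$ per group, and the total loss exceeds $2.7g\cdot K/(20g)>K/8$. So, in a $\frac18$-optimal protocol, some link finds its special channel with probability above $0.1$. Alice simulates that link.

**The reduction.** Using shared randomness, Alice and Bob permute the $g$ coordinates. They also label the channels of each block $c_1,\ldots,c_{10}$ in a uniform order. In block $j$:

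- Bob makes $\{c_1,c_2\}$ popular if $y_j=0$, and $\{c_1,c_3\}$ popular if $y_j=1$.
- Alice chooses $c_1$ if $x_j=0$, and $c_2$ if $x_j=1$.

Bob draws all other rows from the resulting $\theta$. Alice's choice is non-popular exactly when $x_j=y_j=1$. If there is exactly one such $j$, the matrix has precisely the distribution above.

They simulate the protocol. If Alice's data channel lies in a block of her group, they exchange their two input bits for that block. They never report a false intersection, and they find a true one with probability above $0.1$. Eleven repetitions bring the error below $1/3$. Hence $(\tau+1)\log K=\Omega(g)$. ∎

### Part (b)

Put $\rho=5\varepsilon\le1/4$ and $K_0=\lceil K/(1+\rho)\rceil$. Suppose that $\tau+1<1/(100\varepsilon)$. All limits below are taken as $K\to\infty$ with $\varepsilon$ fixed.

**The distribution.** For $i\le K_0$, link $i$ has QoS one on channel $i$ alone with probability $1-\rho$, and has a zero row otherwise. In the latter case we call channel $i$ *free*. Let $\mathcal F$ be the set of free channels.

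Each of the other $(1+o(1))\rho K_0$ links is a *roamer*. It draws $g=\lceil1/\rho\rceil$ independent uniform channels $I_1,\ldots,I_g\in\{1,\ldots,K_0\}$ and has QoS one exactly on these. All rows are independent.

We have $|\mathcal F|/K_0\to\rho$ in probability. A roamer therefore draws a free channel with probability at least $1-1/e-o(1)$. Given $\mathcal F$, its first free channel is uniform in $\mathcal F$. Counting the distinct first free channels gives
$$W^*\ge(1-\rho)K_0+\big(1-e^{-(1-1/e)}-o(1)\big)\rho K_0,$$
where $1-e^{-(1-1/e)}>0.468$.

Say that a roamer *succeeds* if it transmits on a free channel that it drew. We show below that
$$\Pr(\text{success})\le4\rho(\tau+1)+o(1)\le0.2+o(1).\tag{8}$$
The reward is at most $K_0-|\mathcal F|$ plus the number of successes. For large $K$, the loss is then at least $0.26\rho K_0>\varepsilon K$, which proves the claim.

**Proof of (8).** Fix all coins of the protocol and let Alice be a roamer. Let $\Pi_t$ be the transcript up to and including her $t$-th message, for $0\le t\le\tau+1$. The inputs of Alice and Bob are independent given any prefix of the transcript. So Bob's bits do not change the posterior of Alice's input, and her messages do not change the posterior of $\mathcal F$.

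Let $p_{j,t}$ be the posterior probability, given $\Pi_t$, of the actual value of $I_j$. Say that $j$ is *exposed* at the first $t$ with $p_{j,t}\ge K_0^{-1/2}$.

By Bayes' rule, $V_t=1/(K_0p_{j,t})$ is a positive supermartingale with respect to $(I_j,\Pi_t)$, and $V_0=1$. Hence $-\ln V_t$ is a submartingale. Stop at exposure, or at $\tau+1$ if there is none. Using $-\ln V\ge-V$ in the latter case,
$$I(I_j;\Pi_{\tau+1})=\mathbb E[-\ln V_{\tau+1}]\ge\tfrac12\ln K_0\cdot\Pr(j\text{ is exposed})-1 .$$
The $I_j$ are independent, so the left sides sum to at most $(\tau+1)\ln(2K+1)$. Therefore
$$\sum_j\Pr(j\text{ is exposed})\le2(\tau+1)+o(1).\tag{9}$$

Let $H_t$ be the set of channels whose posterior probability of being free exceeds $2\rho$ just before Alice's $t$-th message. The transcript carries at most $\tau\ln2$ nats about $\mathcal F$, and channels are free independently. Pinsker's inequality gives $\mathbb E|H_t|\le\tau/\rho^2$.

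Exposure at $t$ is determined by Alice's input and the transcript before her $t$-th message. It implies that the posterior probability of $I_j$ at that moment was below $K_0^{-1/2}$. Separating the cases $I_j\notin H_t$ and $I_j\in H_t$,
$$\Pr(j\text{ is exposed at }t,\ I_j\in\mathcal F)\le2\rho\Pr(j\text{ is exposed at }t)+K_0^{-1/2}\,\mathbb E|H_t| .$$
Finally, the data channel is determined by $\Pi_{\tau+1}$. The probability that it equals $I_j$ while $j$ is never exposed is at most $K_0^{-1/2}$. Summing over $j$ and $t$ and using (9) gives (8). ∎
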